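\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Sen}{\mathit{Sen}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Triv}{\mathit{Triv}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\R}{\mathcal{R}}

\title{Belief Revision, Minimal Change and Locality:\\
A Sharper Representation Theorem for Satisfaction Systems,\\
with Applications to Horn and Description Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In propositional logic over a finite signature, AGM revision is minimization
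along a total pre-order, and transitivity is a condition on three models at a
time. In other logics transitivity may fail. The general representation
theorems of Aiguier, Atif, Bloch and Hudelot, and of Falakh, Rudolph and
Sauerwald, replace it by conditions on the minimal models of every knowledge
base. We show that much less has to be assumed. We attach to each satisfaction
system a rank $k\in\{3,4,\dots,\infty\}$, and prove that it is enough to impose
these conditions on the theories of finite sets of at most $k$ models, together
with a weak limit assumption that is automatic when there are finitely many
models. The rank is three for propositional and first-order logic, for their
Horn fragments, for every propositional fragment over a finite signature that
contains the literals, and for $\mathcal{ALC}$ with finitely many individuals.
For propositional Horn logic over a finite signature, we obtain a description of
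all AGM operators by two axioms on at most three valuations. For every finite
$k\ge3$ there is a finite system of rank $k$ in which $k-1$ models are not
enough. A system with $N$ models has rank at most $\log_2N+O(1)$, and in the
worst case this number of models is necessary up to a factor $O(\log\log N)$.
\end{abstract}

\section{Introduction}

Belief revision studies how an agent should incorporate information that may
contradict what it believes. The postulates of Alchourr\'on, G\"ardenfors and
Makinson~\cite{AGM} say which ways of doing so are rational, and representation
theorems say how to construct them. The standard example is due to Katsuno and
Mendelzon~\cite{KM}. Over a finite propositional signature, an AGM operator
selects the models of the new information that are minimal for a total
pre-order attached to the old beliefs. Much of the value of this theorem comes
from its economy: postulates about arbitrary formulas are reduced to
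transitivity, which involves three models.

Outside classical logic this economy has been lost. Delgrande and
Peppas~\cite{DP} showed that in Horn logic the postulates allow cyclic
preferences. One can exclude them by adding an infinite scheme of
postulates~\cite{DP,DPW}, at the price of describing only some of the AGM
operators. Aiguier, Atif, Bloch and Hudelot~\cite{AABH} kept the postulates and
gave up transitivity. Their main theorem holds in any satisfaction system, but
it places two requirements on the relation that translate three of the
postulates directly. Falakh, Rudolph and Sauerwald~\cite{FRS} later proved that
the relation can be taken total, and isolated two properties, min-completeness
and min-retractivity, that characterize AGM revision in all Tarskian logics.
Both properties still concern the minimal models of every knowledge base. In
Horn logic over $n$ variables, the number of inequivalent knowledge bases is
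doubly exponential in $n$.

In this paper we ask how many models must be examined at a time. Call a class of
models \emph{grounded} if it has minimal elements and these are strictly
preferred to all its other elements. We require this only of the classes defined
by the common theory of at most $k$ models. For a total relation in
propositional logic over a finite signature, and $k=3$, this is exactly
transitivity. Our main result (Theorem~\ref{thm:main}) is that the requirement
characterizes AGM revision as soon as $k$ reaches the \emph{rank} of the
satisfaction system, a parameter that depends on the logic alone. If there are
infinitely many models, a limit assumption must be added, as is already the case
for pre-orders. Ours is weaker than min-completeness and always holds on a finite
class. Thus the existence of minimal models for arbitrary knowledge bases, which
is a hypothesis in~\cite{AABH,FRS}, becomes a conclusion, although the relation
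may have cycles.

The rank is often as small as possible. It equals three for propositional and
first-order logic, for their Horn fragments, for all propositional fragments
over a finite signature that contain the literals, and for $\mathcal{ALC}$ with
finitely many individuals. In a finite system it is at most logarithmic in the
number of models. On the other hand, we prove that no fixed number of models
works for all finite systems, and that the rank cannot in general be replaced by
a smaller number.

Section~\ref{sec:sat} recalls satisfaction systems and defines their rank.
Section~\ref{sec:agm} contains the representation theorem, the lower bounds, and
the applications to classical and Horn logics. Description logic is treated in
Section~\ref{sec:dl}, and Section~\ref{sec:related} compares our results with
earlier ones.

\section{Satisfaction systems}\label{sec:sat}

\subsection{Definition and examples}

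We use the framework of~\cite{AABH}.

\begin{definition}[Satisfaction system]
A \textbf{satisfaction system} is a triple $\R=(\Sen,\Mod,\models)$, where
$\Sen$ is a set of sentences, $\Mod$ is a class of models, and
${\models}\subseteq\Mod\times\Sen$. It is \textbf{finite} if $\Mod$ is finite.
\end{definition}

\begin{example}
Each of the following systems depends on a signature.
\begin{description}
\item[PL and FOL] are propositional logic and many-sorted first-order logic,
with their usual semantics.
\item[HCL and FHCL] are their Horn fragments. Sentences are conjunctions of
clauses $\forall\bar u\,(\Gamma\Rightarrow\alpha)$, where $\alpha$ is an atom and
$\Gamma$ is a finite, possibly empty, conjunction of atoms. In \textbf{HCL} the
list of variables $\bar u$ is empty.
\item[DL] is the description logic $\mathcal{ALC}$, over concept names, role
names and a nonempty set $I$ of individuals. Concepts are built from concept
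names and $\top$ with $\sqcap$, $\sqcup$, the complement $C^c$, $\exists r.C$ and
$\forall r.C$. Sentences are inclusions $C\sqsubseteq D$, concept assertions
$a:C$ and role assertions $(a,b):r$, with their usual semantics.
\end{description}
\end{example}

\subsection{Knowledge bases, closed classes and rank}

A \textbf{knowledge base} is any set $T\subseteq\Sen$.

\begin{notation}
We write $\Mod(T)$ for the class of models of $T$, and $F^*$ for the set of
sentences true in all members of a class $F\subseteq\Mod$. The class of
\textbf{trivial} models, which satisfy every sentence, is $\Triv=\Mod(\Sen)$. We
put
\[
X=\Mod\setminus\Triv,\qquad [T]=\Mod(T)\setminus\Triv,\qquad \gen{F}=[F^*].
\]
\end{notation}

As in~\cite{AABH}, $T$ is \textbf{consistent} if it does not entail every
sentence, that is, if $[T]\neq\emptyset$. Note that $[T\cup T']=[T]\cap[T']$.

\begin{definition}[Closed class]
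A class is \textbf{closed} if it has the form $[T]$. For
$k\in\{1,2,\dots,\infty\}$, it is \textbf{$k$-generated} if it has the form
$\gen F$ with $F\subseteq X$ finite, nonempty, and $|F|\le k$.
\end{definition}

For $F\subseteq X$, the class $\gen F$ is the least closed class containing $F$.
It may be much larger than $F$. The $\infty$-generated classes will be called
finitely generated.

\begin{definition}[Rank]\label{def:rank}
Let $k\ge3$ be an integer. The \textbf{$k$-decomposable} classes form the least
family of closed classes that contains
\begin{enumerate}
\item every $k$-generated class,
\item every closed class with at most $2^k-2$ elements, and
\item every closed class that is a union of fewer than $k$ members of the family.
\end{enumerate}
The \textbf{rank} of $\R$ is the least integer $k\ge 3$ such that every finitely
generated class is $k$-decomposable. It is $\infty$ if there is no such integer.
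\end{definition}

A $k$-decomposable class is also $(k+1)$-decomposable. By the second clause, a
system with $N$ models satisfies
\begin{equation}\label{eq:log}
\mathrm{rank}(\R)\le\max\{3,\lceil\log_2(N+2)\rceil\}.
\end{equation}
The third clause gives much better bounds for concrete logics. To obtain rank
three, it is enough to split closed classes repeatedly into two closed pieces
until each piece is generated by one model.

\section{AGM postulates for revision and local conditions}\label{sec:agm}

\subsection{AGM postulates}

A \textbf{revision operator} maps two knowledge bases $T,T'$ to a knowledge base
$T\circ T'$. Since trivial models satisfy all knowledge bases, the postulates
of~\cite{AABH} can be written as follows.
\begin{description}
\item[(G1)] If $[T']\ne\emptyset$, then $[T\circ T']\neq\emptyset$.
\item[(G2)] $[T\circ T']\subseteq[T']$.
\item[(G3)] If $[T]\cap[T']\neq\emptyset$, then $[T\circ T']=[T]\cap[T']$.
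\item[(G4)] If $[T']=[T'']$, then $[T\circ T']=[T\circ T'']$.
\item[(G5)] $[T\circ T']\cap[T'']\subseteq[T\circ(T'\cup T'')]$.
\item[(G6)] If $[T\circ T']\cap[T'']\ne\emptyset$, then
$[T\circ(T'\cup T'')]\subseteq[T\circ T']\cap[T'']$.
\end{description}
An \textbf{AGM operator} is one that satisfies (G1)--(G6).

\begin{remark}
In~\cite{AABH}, (G3) is written $T\circ T'=T\cup T'$. We read it up to logical
equivalence, as the proof of the representation theorem in that paper does. A
condition on models cannot fix the syntax of the result.
\end{remark}

\subsection{Grounded relations}

Let $\preceq$ be any binary relation on $\Mod$. We write $x\prec y$, and say that
$x$ is \emph{below} $y$, if $x\preceq y$ and $y\not\preceq x$. The relation
$\prec$ is asymmetric. We call $\preceq$ \emph{total} if $x\preceq y$ or
$y\preceq x$ for all $x,y$. We put
\[
\Min(A,\preceq)=\{x\in A\mid\text{no element of $A$ is below $x$}\},
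\]
and write $\Min(A)$ when the relation is clear. If $B\subseteq A$, then
$\Min(A)\cap B\subseteq\Min(B)$.

\begin{definition}[Grounded class, $k$-grounded relation]
A class $A$ is \textbf{grounded} if $\Min(A)\neq\emptyset$ and $m\prec x$ for all
$m\in\Min(A)$ and $x\in A\setminus\Min(A)$. The relation $\preceq$ is
\textbf{$k$-grounded} if every $k$-generated class is grounded.
\end{definition}

If $A$ is grounded and $B\subseteq A$ meets $\Min(A)$, then
\begin{equation}\label{eq:restrict}
\Min(B)=\Min(A)\cap B,
\end{equation}
because any element of $\Min(A)\cap B$ is below all of $B\setminus\Min(A)$.

\begin{definition}[Barrier]
A \textbf{barrier} of a class $A$ is a finite nonempty set $F\subseteq A$ such
that no element of $A$ is below all the elements of $F$.
\end{definition}

A minimal element is the same thing as a one-element barrier. A finite nonempty
class is a barrier of itself, even when it has no minimal element. The next
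lemma is the key step: it turns a small barrier into a minimal element.

\begin{lemma}\label{lem:barrier}
Let $\preceq$ be $k$-grounded, where $3\le k\le\infty$. A closed class that has a
barrier with fewer than $k$ elements is grounded.
\end{lemma}

\begin{proof}
Let $F$ be such a barrier of the closed class $A$. If $B$ is grounded and
$F\subseteq B\subseteq A$, then $F$ meets $\Min(B)$. Indeed, otherwise an element
of $\Min(B)$ would be below all of $F$.

Applying this to $\gen F$, we choose $m\in F\cap\Min(\gen F)$. We claim that
$m\in\Min(A)$. Let $y\in A$ and $B=\gen{F\cup\{y\}}$. This class is contained in
$A$ and is $k$-generated, so there is $m'\in F\cap\Min(B)$. As $m'\in\gen F$, we
have $m'\not\prec m$. Since $B$ is grounded, it follows that $m\in\Min(B)$. Hence
$y\not\prec m$, which proves the claim.

Now let $m$ be any element of $\Min(A)$ and let $x\in A\setminus\Min(A)$. Choose
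$y\in A$ with $y\prec x$. The class $\gen{m,x,y}\subseteq A$ is grounded because
$k\ge3$. In this class $m$ is minimal and $x$ is not, so $m\prec x$.
\end{proof}

The second lemma is the classical halving argument for dominating sets in
tournaments, see~\cite{Erdos}.

\begin{lemma}\label{lem:halving}
A nonempty class with at most $2^k-2$ elements has a barrier with fewer than $k$
elements.
\end{lemma}

\begin{proof}
Let $A_0$ be the class. Suppose that $A_j$ is defined and nonempty. By asymmetry,
it contains at most $|A_j|(|A_j|-1)/2$ pairs $y\prec x$. So there is $x_j\in A_j$
such that $A_{j+1}=\{y\in A_j\mid y\prec x_j\}$ has at most $(|A_j|-1)/2$
elements. By induction, $|A_j|+1\le(2^k-1)/2^j$. Thus $A_j=\emptyset$ for some
$j\le k-1$, and $\{x_0,\dots,x_{j-1}\}$ is a barrier of $A_0$.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\R$ have rank at most $k$, where $3\le k\le\infty$. For every binary
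relation $\preceq$ on $\Mod$, the following are equivalent:
\begin{enumerate}
\item every nonempty closed class is grounded;
\item $\preceq$ is $k$-grounded and every nonempty closed class has a barrier.
\end{enumerate}
If $\R$ is finite, both are equivalent to $\preceq$ being $k$-grounded.
\end{theorem}

\begin{proof}
The first statement clearly implies the second. Assume the second.

We first show that $\preceq$ is $\infty$-grounded. If $k=\infty$ there is nothing
to prove. Otherwise we prove that every nonempty $k$-decomposable class $A$ is
grounded, by induction on Definition~\ref{def:rank}.
\begin{enumerate}
\item If $A$ is $k$-generated, this is the hypothesis.
\item If $|A|\le2^k-2$, apply Lemmas~\ref{lem:halving} and~\ref{lem:barrier}.
\item Let $A=B_1\cup\dots\cup B_r$ with $r<k$, where empty pieces have been
discarded. By induction we can choose $m_i\in\Min(B_i)$. Every $y\in A$ lies in
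some $B_i$, and then $y\not\prec m_i$. So $\{m_1,\dots,m_r\}$ is a barrier of
$A$, and Lemma~\ref{lem:barrier} applies.
\end{enumerate}
All finitely generated classes are $k$-decomposable, so $\preceq$ is
$\infty$-grounded. We can now apply Lemma~\ref{lem:barrier} with $\infty$ in place
of $k$, and conclude that every nonempty closed class is grounded.

The last assertion holds because a finite nonempty class is its own barrier.
\end{proof}

\subsection{Faithful assignments and AGM postulates}

\begin{definition}[Faithful assignment~\cite{KM,AABH}]
A \textbf{faithful assignment (FA)} gives for each knowledge base $T$ a binary
relation $\preceq_T$ on $\Mod$ such that no model of $T$ is below another model
of $T$, and each model of $T$ is below each element of $\Mod\setminus\Mod(T)$. It
\textbf{represents} $\circ$ if $[T\circ T']=\Min([T'],\preceq_T)$ for all $T,T'$.
\end{definition}

In this notation, Theorem~1 of~\cite{AABH} states that $\circ$ is an AGM operator
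if and only if it is represented by a FA whose relations satisfy, for all
nonempty closed classes $B\subseteq A$:
\begin{description}
\item[(A1)] $\Min(A)\neq\emptyset$;
\item[(A2)] if $\Min(A)\cap B\neq\emptyset$, then $\Min(B)=\Min(A)\cap B$.
\end{description}
The theorem of~\cite{FRS} uses total relations for which every nonempty closed
class is grounded. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\R$ be a satisfaction system of rank at most $k$, where $3\le k\le\infty$. A
revision operator satisfies the AGM postulates if and only if it is represented
by a FA such that, for every knowledge base $T$:
\begin{enumerate}
\item $\preceq_T$ is $k$-grounded;
\item every nonempty closed class has a barrier for $\preceq_T$.
\end{enumerate}
The relations can be chosen total. If $\R$ is finite with $N$ models, Condition~2
can be omitted, and $k=\max\{3,\lceil\log_2(N+2)\rceil\}$ is always admissible.
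\end{theorem}

\begin{proof}
Fix $T$ and write $c(T')=[T\circ T']$.
\begin{enumerate}
\item Suppose that such a FA represents $\circ$. By Theorem~\ref{thm:local},
every nonempty closed class is grounded for $\preceq_T$. This gives (G1).
Postulates (G2) and (G4) follow from $c(T')=\Min([T'])$. Put $A=[T']$ and
$B=[T'\cup T'']$. Then (G5) is the inclusion $\Min(A)\cap B\subseteq\Min(B)$, and
(G6) follows from~\eqref{eq:restrict}.

For (G3), let $m\in[T]\cap[T']$. By faithfulness, no model of $T$ is below $m$,
and $m$ is below every element of $[T']\setminus[T]$. So $m$ is minimal in $[T']$
and no element of $[T']\setminus[T]$ is. Hence $c(T')=[T]\cap[T']$.

\item Suppose that $\circ$ is an AGM operator. We use the relation introduced
in~\cite{FRS}, adapted to the presence of trivial models. Write $x\lhd y$ if
\begin{itemize}
\item[(i)] $x\in\Mod(T)$ and $y\notin\Mod(T)$, or
\item[(ii)] $x\in c(T'')$ and $y\in[T'']\setminus c(T'')$ for some $T''$.
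\end{itemize}
In both cases $y\in X$. If also $x\in X$, then (i) is an instance of (ii), since
in that case $c(\emptyset)=[T]$ by (G3). We claim that
\begin{equation}\label{eq:warp}
m\in c(T')\text{ and }y\in[T']\quad\Longrightarrow\quad\text{not }y\lhd m.
\end{equation}
Otherwise there is $T''$ with $y\in c(T'')$ and $m\in[T'']\setminus c(T'')$. Both
$c(T')\cap[T'']$ and $c(T'')\cap[T']$ are then nonempty. By (G5) and (G6), both
equal $c(T'\cup T'')$. But $m$ belongs to the first and not to the second.

If $x\lhd y$ and $y\lhd x$, then $x,y\in X$, so $x\lhd y$ holds by (ii), and this
contradicts~\eqref{eq:warp}. Thus $\lhd$ is asymmetric. Define $x\preceq_Ty$ to
mean that $y\lhd x$ fails. This relation is total and its strict part is $\lhd$.

If $x,y\in\Mod(T)$ and $x\lhd y$, then (ii) applies, so
$x,y\in[T]=c(\emptyset)$, again contradicting~\eqref{eq:warp}. Together with (i),
this proves faithfulness.

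By (G2) and~\eqref{eq:warp}, $c(T')\subseteq\Min([T'])$. Both sides are empty if
$T'$ is inconsistent. If $T'$ is consistent, then $c(T')\neq\emptyset$ by (G1),
and by (ii) each element of $c(T')$ is below each element of
$[T']\setminus c(T')$. Hence $c(T')=\Min([T'])$ and $[T']$ is grounded.
Conditions~1 and~2 follow.
\end{enumerate}
The statement on finite systems follows from Theorem~\ref{thm:local}
and~\eqref{eq:log}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Condition~2 cannot be omitted in infinite systems. If every set of models
is defined by a sentence, a total pre-order with an infinite descending chain is
$\infty$-grounded, but the chain is a closed class without a minimal element. For
total pre-orders, Condition~2 is the usual limit assumption~\cite{Lewis,Grove}.
\item The relation built in the proof depends only on $\Mod(T)$ and on the
classes $[T\circ T']$. So the theorem remains true if one requires both that
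$[T\circ T']$ depend only on $[T]$ and $[T']$, and that $\preceq_T$ depend only on
$[T]$, as in~\cite{KM}.
\item In a finite system given by its satisfaction table, $\gen F$ is computable
in polynomial time. By Theorem~\ref{thm:local}, whether all nonempty closed
classes are grounded can therefore be decided in polynomial time when the rank is
bounded, and in quasi-polynomial time in general.
\end{enumerate}
\end{remark}

A relation can satisfy (A1) and (A2) without being $k$-grounded. In finite
systems, however, these two conditions can themselves be localized.

\begin{corollary}\label{cor:A}
Let $\R$ be finite, of rank at most $k$, and let a FA represent $\circ$. Then
$\circ$ is an AGM operator if and only if each $\preceq_T$ satisfies (A1) and
(A2) for all $k$-generated classes $B\subseteq A$.
\end{corollary}

\begin{proof}
Necessity follows from (G1) and (G4)--(G6). For sufficiency, fix $T$ and let
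$\Min$ refer to $\preceq_T$. For $x,y\in X$, put $x\lhd y$ if
$x\in\Min(\gen{x,y})$ and $y\notin\Min(\gen{x,y})$. This relation is asymmetric,
so it is its own strict part.

Let $A$ be $k$-generated, $m\in\Min(A)$ and $y\in A$. By (A2),
$\Min(\gen{m,y})=\Min(A)\cap\gen{m,y}$. So $y\lhd m$ fails, and $m\lhd y$ holds
when $y\notin\Min(A)$. With (A1), this shows that $\Min(A,\lhd)=\Min(A)$ and that
$A$ is grounded for $\lhd$. By Theorem~\ref{thm:local}, every nonempty closed
class is grounded for $\lhd$.

For any relation, an element $m$ of a closed class $A$ is minimal in $A$ exactly
when it is minimal in $\gen{m,y}$ for all $y\in A$. Therefore
$\Min(A,\lhd)=\Min(A)$ for every closed $A$. By~\eqref{eq:restrict}, $\preceq_T$
satisfies (A1) and (A2) for all nonempty closed classes. The postulates follow as
in the first part of the proof of Theorem~\ref{thm:main}.
\end{proof}

To construct an operator from a FA, one also needs the classes $\Min([T'])$ to be
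closed. This is called min-expressibility in~\cite{FRS}, and it too can often be
tested locally. We call a finite system \textbf{$k$-ary} if a set $Z\subseteq X$
is closed whenever $\gen F\subseteq Z$ for all $F\subseteq Z$ with $|F|\le k$.

\begin{corollary}\label{cor:construct}
Let $\R$ be finite, $k$-ary, and of rank at most $k$. Consider the FAs such that,
for every $\preceq_T$ and every $k$-generated class $A$, the class $A$ is grounded
and $\Min(A)$ is closed. Each of them represents an AGM operator. Each AGM
operator is represented by one of them, with total relations.
\end{corollary}

\begin{proof}
Take such a FA, a knowledge base $T$ and a nonempty closed class $A$. By
Theorem~\ref{thm:local}, $A$ is grounded. Let $F\subseteq\Min(A)$ with
$1\le|F|\le k$. By~\eqref{eq:restrict}, $\Min(\gen F)=\Min(A)\cap\gen F$. This
class is closed and contains $F$, so $\gen F\subseteq\Min(A)$. As $\R$ is
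$k$-ary, $\Min(A)$ is closed. Hence the FA represents the operator
$T\circ T'=\Min([T'],\preceq_T)^*$, which is an AGM operator by
Theorem~\ref{thm:main}. The converse follows from the same theorem, since
$[T\circ T']$ is closed.
\end{proof}

\subsection{Optimality}

We say that \textbf{$k$ models do not suffice} in a finite system if some FA of
total $k$-grounded relations represents an operator that violates (G1).

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item For every integer $k\ge2$, there is a system with at most
$(k^2+k+1)^{k+1}$ models in which $k$ models do not suffice.
\item For every integer $k\ge3$, there is a finite system of rank $k$ in which
$k-1$ models do not suffice.
\end{enumerate}
\end{theorem}

By the second part, the dependence on the rank in Theorem~\ref{thm:main} is best
possible. By the first part and~\eqref{eq:log}, the least $k$ that works for all
systems with at most $N$ models lies between
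$(\frac12-o(1))\log_2N/\log_2\log_2N$ and $\log_2N+O(1)$.

\begin{proof}
A \emph{tournament} is an asymmetric relation $\prec$ that compares any two
distinct elements. A \emph{source} of a set is an element of it that is below all
the others. Call \emph{$k$-obstruction} a finite nonempty tournament $(Y,\prec)$
without a source, together with a finite family $(H_\lambda)_{\lambda\in\Lambda}$
of subsets of $Y$, such that:
\begin{description}
\item[(O1)] every set of at most $k$ elements of $Y$ is contained in some
$H_\lambda$;
\item[(O2)] every nonempty intersection of one or more $H_\lambda$ has a source.
\end{description}

\emph{From an obstruction to a satisfaction system.} Let $\Mod=Y\cup\{w\}$, where
$w$ is new. The sentences are $Y$, the sets $H_\lambda$ and all singletons, and
satisfaction is membership. There are no trivial models. The nonempty closed
classes are $\Mod$, $Y$, the singletons, and the intersections in (O2).

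If $[T]=\{w\}$, let $\preceq_T$ be the reflexive relation that puts $w$ below all
of $Y$ and follows the tournament on $Y$. Then $\Min(Y)=\emptyset$. Every other
nonempty closed class has a source, and hence is grounded. By (O2), no
$H_\lambda$ equals $Y$, so by (O1) the class $Y$ is not $k$-generated. Thus
$\preceq_T$ is $k$-grounded.

For any other $T$, take the total pre-order in which the models of $T$ are tied
and come first, followed by the remaining models in a linear order. It is
$k$-grounded as well. We have defined a FA for which each $\Min([T'],\preceq_T)$
is empty, a singleton, or $[T]\cap[T']$, and so is closed. It represents the
operator $T\circ T'=\Min([T'],\preceq_T)^*$, which violates (G1) when $[T]=\{w\}$
and $[T']=Y$.

\medskip
\emph{Proof of 1.} Let $M=k^2+k+1$ and
\[
Y=\{(n,S)\mid 1\le n\le M,\ S\subseteq\{1,\dots,n-1\},\ |S|\le k\}.
\]
There are at most $n^k$ pairs with first coordinate $n$, so $|Y|+1\le M^{k+1}$.
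For $m<n$, put $(n,S)\prec(m,R)$ if $m\in S$, and $(m,R)\prec(n,S)$ otherwise.
Order the pairs with the same first coordinate linearly, in such a way that
$(n,S)\prec(n,R)$ whenever $R\subsetneq S$. For $(n,S)\in Y$, let $H_{n,S}$ be
the set of all $(m,R)\in Y$ such that
\[
(m<n\text{ and }m\in S)\quad\text{or}\quad(m=n\text{ and }R\subseteq S)
\quad\text{or}\quad(m>n\text{ and }n\notin R).
\]

The tournament has no source. Given $(m,R)$, choose $n\le M$ outside
$R\cup\{m\}$. Then $(n,\emptyset)\prec(m,R)$ if $n<m$, and $(n,\{m\})\prec(m,R)$
if $n>m$.

For (O1), take at most $k$ pairs $(m_i,R_i)$. Together they mention at most
$k(k+1)<M$ integers. Choose $n\le M$ different from all of these, and let
$S=\{m_i\mid m_i<n\}$. Then all the pairs belong to $H_{n,S}$.

For (O2), let $G\subseteq Y$ be nonempty and $A=\bigcap_{(n,S)\in G}H_{n,S}$. Let
$L$ be the set of first coordinates of $G$, and for $\ell\in L$ put
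$S_\ell=\bigcap\{S\mid(\ell,S)\in G\}$. Let $n$ be the least element of $L$ such
that
\[
n\in S_\ell\quad\text{for all $\ell\in L$ with $\ell>n$}.
\]
It exists because $\max L$ has this property. Put $z=(n,S_n\setminus L)$. For
$(\ell,S)\in G$ we have $z\in H_{\ell,S}$: if $\ell>n$ then $n\in S$, if $\ell=n$
then $S_n\setminus L\subseteq S$, and if $\ell<n$ then
$\ell\notin S_n\setminus L$. So $z\in A$. Let $(m,R)$ be another element of $A$.
There are three cases.
\begin{itemize}
\item If $m>n$, then $n\notin R$ because $n\in L$.
\item If $m=n$, then $R\subseteq S_n$, and $R$ contains no $\ell\in L$ with
$\ell<n$. Hence $R\subsetneq S_n\setminus L$.
\item If $m<n$, then $m\in S_\ell$ for all $\ell\in L$ with $\ell>m$. In
particular $m\in S_n$, and $m\notin L$ by the minimality of $n$. Hence
$m\in S_n\setminus L$.
\end{itemize}
In each case $z\prec(m,R)$. So $z$ is a source of $A$, and we have a
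$k$-obstruction.

\medskip
\emph{Proof of 2.} Start from a $(k-1)$-obstruction
$(Y,\prec,(H_\lambda)_{\lambda\in\Lambda})$. Form $Y'$ by adding new elements
$y_{i,G}$, for $1\le i\le k$ and $G\subseteq\Lambda$. Order them linearly and put
every element of $Y$ below all of them. Then $Y'$ has no source. For
$1\le j\le k$ and $\lambda\in\Lambda$, let
\[
H^j_\lambda=H_\lambda\cup\{y_{i,G}\mid i\neq j\text{ or }\lambda\in G\}.
\]
Given at most $k-1$ elements of $Y'$, choose $j$ that is not the first index of
any new element among them, and $\lambda$ such that $H_\lambda$ contains the old
ones. Then $H_\lambda^j$ contains them all, which gives (O1). If an intersection
of sets $H^j_\lambda$ meets $Y$, the source of its trace on $Y$ is a source of the
whole intersection. Otherwise it is linearly ordered. This gives (O2). So $k-1$
models do not suffice in the associated system.

In this system, the sentences true in all of $y_{1,G_1},\dots,y_{k,G_k}$ are $Y'$
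and the $H^j_\lambda$ with $\lambda\in G_j$. Hence $Y'$ and all intersections of
sets $H^j_\lambda$ are $k$-generated. So are the singletons, and
$\Mod=\gen{w,y}$ for any $y\in Y'$. The rank is therefore at most $k$. It is not
smaller, by definition if $k=3$ and by Theorem~\ref{thm:main} if $k>3$.
\end{proof}

\subsection{Applications}

\subsubsection{Revision in PL and FOL}

\begin{proposition}\label{prop:classical}
\textbf{PL} and \textbf{FOL} have rank three over any signature. So does every
system whose models are the valuations of a finite set of variables, and whose
sentences are any set of propositional formulas containing all literals.
\end{proposition}

\begin{proof}
In \textbf{PL} and \textbf{FOL}, let $F$ be finite and nonempty. Suppose that
$y\notin\gen x$ for each $x\in F$, and choose $\varphi_x$ true in $x$ and false in
$y$. Then $\bigvee_x\varphi_x$ shows that $y\notin\gen F$. Thus
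$\gen F=\bigcup_{x\in F}\gen x$. Consequently
$\gen F=\gen{F\setminus\{x\}}\cup\gen x$ for $x\in F$, and we conclude by
induction on $|F|$.

In the second case, a closed class $[T]$ with at least two elements contains two
valuations that differ at some variable $p$. It is the union of the smaller
closed classes $[T\cup\{p\}]$ and $[T\cup\{\neg p\}]$. We conclude by induction on
its size.
\end{proof}

The second case includes conjunctions of literals, $d$-CNF for each $d\geq 1$, and
affine formulas.

In \textbf{PL} over a finite signature, every set of valuations is closed, and a
total relation is $3$-grounded if and only if it is transitive. Indeed, suppose
that $x\preceq y\preceq z\prec x$ and that $\{x,y,z\}$ is grounded. Then $x$ is
not minimal, and neither is $y$, since $y\not\prec x$. So $z\prec y$, a
contradiction. The converse is clear. Theorem~\ref{thm:main} thus specializes to
the characterization by total pre-orders of~\cite{KM}.

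\subsubsection{Revision in HCL and FHCL}

Horn logics have neither disjunction nor negative literals. We decompose their
closed classes by means of products, whose use for Horn sentences goes back to
McKinsey~\cite{McK}. In \textbf{HCL} we identify a valuation with its set of true
variables, so that the product is the intersection.

\begin{proposition}\label{prop:horn}
\textbf{HCL} and \textbf{FHCL} have rank three over any signature.
\end{proposition}

\begin{proof}
Call $\exists\bar u\,\Gamma$ the \emph{premise} of the clause
$\forall\bar u\,(\Gamma\Rightarrow\alpha)$. Atoms are evaluated coordinatewise in
a product, so for a product of finitely many models (at least one) we have:
\begin{description}
\item[(P)] a clause is false in the product if and only if it is false in some
factor and its premise is true in every factor.
\end{description}
Let $x_1,\dots,x_n$ be models. For nonempty $J\subseteq\{1,\dots,n\}$, let $p_J$
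be the product of the $x_i$ with $i\in J$. We first prove that
\begin{equation}\label{eq:horn}
\gen{x_1,\dots,x_n}=\bigcup_{J\neq\emptyset}\gen{p_J}.
\end{equation}
The inclusion from right to left follows from (P). Let $y$ belong to the left
side, and let $J$ be the set of indices $i$ such that every premise true in $y$ is
true in $x_i$. For each $i\notin J$, choose a premise true in $y$ and false in
$x_i$. Conjoining these with disjoint variables gives a sentence
$\exists\bar v\,\Delta$ that is true in $y$ and false in every $x_i$ with
$i\notin J$.

Let $\varphi=\forall\bar u\,(\Gamma\Rightarrow\alpha)$ be any clause false in $y$,
with $\bar u$ disjoint from $\bar v$. Such a clause exists because $y$ is not
trivial. The clause $\forall\bar u\bar v\,(\Gamma\wedge\Delta\Rightarrow\alpha)$ is
false in $y$, and hence in some $x_i$. Then $i\in J$ and $\varphi$ is false in
$x_i$. In particular $J\neq\emptyset$. The premise of $\varphi$ is true in $y$,
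and so in all $x_j$ with $j\in J$. By (P), $\varphi$ is false in $p_J$. Thus
$y\in\gen{p_J}$, which proves~\eqref{eq:horn}.

Now let $\mathcal J$ be a nonempty family of nonempty subsets of $\{1,\dots,n\}$
that is closed under binary unions, and put
$A_{\mathcal J}=\bigcup_{J\in\mathcal J}\gen{p_J}$. By (P), the product of
$p_{J_1},\dots,p_{J_r}$ satisfies the same clauses as
$p_{J_1\cup\dots\cup J_r}$. Applying~\eqref{eq:horn} to the models $p_J$ with
$J\in\mathcal J$, we see that $A_{\mathcal J}$ is closed.

We show by induction on $|\mathcal J|$ that $A_{\mathcal J}$ is $3$-decomposable.
Each $\gen{p_J}$ is empty or $1$-generated, which settles the case
$|\mathcal J|=1$. Otherwise let $J$ be an inclusion-minimal member of
$\mathcal J$. Then $\mathcal J\setminus\{J\}$ is still closed under binary unions,
and $A_{\mathcal J}=A_{\mathcal J\setminus\{J\}}\cup\gen{p_J}$. This completes the
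induction. Taking for $\mathcal J$ the family of all nonempty subsets proves the
proposition.
\end{proof}

Over a finite propositional signature we obtain axioms that, apart from
faithfulness, mention no knowledge base.

\begin{corollary}\label{cor:horn}
In \textbf{HCL} over a finite signature, consider the FAs of total relations such
that, for all $T$ and all nontrivial valuations $x,y,z$:
\begin{description}
\item[(H1)] the set $\{x,\,y,\,z,\,x\cap y,\,x\cap z,\,y\cap z,\,x\cap y\cap z\}$
is grounded for $\preceq_T$;
\item[(H2)] if $x\preceq_Ty$ and $y\preceq_Tx$, then $x\cap y\preceq_Tx$.
\end{description}
Each of them represents an AGM operator, and each AGM operator is represented by
one of them.
\end{corollary}

\begin{proof}
The only trivial valuation makes every variable true. For nontrivial $x$, the
facts $p$ with $p\in x$, and the clauses $q\Rightarrow p$ with $q\notin x$ and $p$
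arbitrary, show that $\gen x=\{x\}$. By~\eqref{eq:horn}, the closed classes are
the subsets of $X$ that are closed under binary intersection. So the system is
$3$-ary, and (H1) says that $\preceq_T$ is $3$-grounded. By
Corollary~\ref{cor:construct}, it remains to show that, given (H1), Condition (H2)
holds exactly when $\Min(A)$ is closed for all $3$-generated $A$.

Assume (H2) and let $x,y\in\Min(A)$. By totality, $x\preceq_Ty$ and $y\preceq_Tx$,
so $x$ is not below $x\cap y$. As $A$ is grounded, $x\cap y\in\Min(A)$.
Conversely, suppose that (H2) fails for $x,y$. Then $x\prec_Tx\cap y$, so $x\cap y$
is not minimal in $A=\gen{x,y}=\{x,y,x\cap y\}$. Since $A$ is grounded and neither
of $x,y$ is below the other, both are minimal. So $\Min(A)$ is not closed.
\end{proof}

With $n$ variables, (H1) and (H2) involve at most $8^n$ triples for each relation.
In comparison, there are at least $2^{\binom n{\lfloor n/2\rfloor}}$ closed
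classes, because different sets of valuations of size $\lfloor n/2\rfloor$
generate different classes.

\begin{example}
Cycles of the kind discovered in~\cite{DP} are compatible with (H1) and (H2). Take
three variables and $T=\{p\Rightarrow q,\ q\Rightarrow r,\ r\Rightarrow p\}$, so
that $[T]=\{\emptyset\}$. On the nontrivial valuations, put $\emptyset$ below all
the others, put the valuations of size two below the singletons, order the
singletons linearly, and let
\[
\{p,q\}\prec_T\{q,r\}\prec_T\{p,r\}\prec_T\{p,q\}.
\]
A closed class containing the whole cycle also contains $\emptyset$. So every
nonempty closed class has a source, and (H1) holds. Distinct nontrivial valuations
are never tied, so (H2) holds too. Revising $T$ by the theory of two members of
the cycle selects the one that is below the other. No total pre-order makes these
three choices.
\end{example}

\section{Revision in DL}\label{sec:dl}

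In $\mathcal{ALC}$, concept assertions can be negated, but the language has no
negation of inclusions or of role assertions. We split closed classes along
concept assertions, and show that each resulting piece is generated by one model.
The second step uses disjoint unions and bounded morphisms, which are standard
tools of modal logic~\cite{BRV}.

\begin{proposition}\label{prop:dl}
If the set $I$ of individuals is finite, then \textbf{DL} has rank three.
\end{proposition}

\begin{proof}
The \emph{profile} of a model is the set of concept assertions that it satisfies.
Let $F$ be a finite nonempty set of models, $y\in\gen F$ and $a\in I$. There is
$x\in F$ in which $a$ satisfies the same concepts as in $y$. Otherwise, using
complements, we could choose for each $x\in F$ a concept $C_x$ such that $a:C_x$
is true in $x$ and false in $y$. The assertion $a:\bigsqcup_xC_x$ would then belong
to $F^*$ and be false in $y$. Hence at most $|F|^{|I|}$ profiles occur in $\gen F$.

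We show that a nonempty closed class $A$ with finitely many profiles is
$3$-decomposable, by induction on their number. If two of them differ on $a:C$,
then adding $a:C$ or $a:C^c$ to $A^*$ splits $A$ into two closed classes with fewer
profiles. So suppose that $A$ has one profile. We construct a model $z$ with
$\{z\}^*=A^*$, which gives $A=\gen z$.

Fix $x\in A$. For each inclusion not in $A^*$, choose a member of $A$ in which it
is false. Let $U$ be the disjoint union of $x$ and these models, with the
interpretation of individuals forgotten. Concepts are evaluated separately in each
component, so the inclusions true in $U$ are exactly those of $A^*$.

Form $z$ by adding to $U$ a new element $d_a$ for each $a\in I$, and interpreting
$a$ by $d_a$. The element $d_a$ belongs to the same concept names as $a^x$. Its
$r$-successors are those of $a^x$, together with the $d_b$ such that $(a,b):r$
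belongs to $A^*$. No other edges are added. The role assertions true in $z$ are
then exactly those of $A^*$.

Let $h$ fix $U$ and send each $d_a$ to $a^x$. It preserves membership and
non-membership in concept names. It maps the $r$-successors of any element $e$ onto
the $r$-successors of $h(e)$ in $U$, because $x$ satisfies the role assertions of
$A^*$. By induction on $C$, we get $e\in C^z$ if and only if $h(e)\in C^U$. As $h$
is onto, $z$ and $U$ satisfy the same inclusions. Moreover $z$ has the profile of
$x$, which is the set of concept assertions in $A^*$. Thus $\{z\}^*=A^*$.
\end{proof}

Theorem~\ref{thm:main} therefore applies to this logic with $k=3$. The reduction
comes from the assertions. If only inclusions are allowed, the disjoint union above
shows that every nonempty closed class is generated by one model, and the local and
global conditions coincide.

\section{Related work}\label{sec:related}

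Our starting point is Theorem~1 of~\cite{AABH}. Its nontrivial direction follows
from Theorems~\ref{thm:local} and~\ref{thm:main}, since grounded classes satisfy
(A1) and (A2). For finite systems, Corollary~\ref{cor:A} proves its other direction
from a subset of its hypotheses.

The closest work is that of Falakh, Rudolph and Sauerwald~\cite{FRS}. They call a
total relation min-complete if every consistent base has a minimal model, and
min-retractive if any model of a base that is at least as good as a minimal one is
itself minimal. Once trivial models are removed, the two properties together say
that all nonempty closed classes are grounded. The equivalence between this global
condition and the postulates is theirs, as is the relation extracted from the
operator in the proof of Theorem~\ref{thm:main}. What we add is the derivation of
the global condition from a local one, the computation of the ranks, and the lower
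bounds. They also characterize the logics in which every AGM operator comes from
total pre-orders, and those in which their two properties imply transitivity. Our
results apply equally when transitivity is unattainable, as in Horn logic. Their
setting is more general in one respect: it allows restricted families of bases, for
instance finite ones, whereas we follow~\cite{AABH} and allow all sets of sentences.

Delgrande and Peppas~\cite{DP} characterize the Horn operators that satisfy the AGM
postulates and an acyclicity scheme, using total pre-orders with a compliance
condition. For total pre-orders, (H2) corresponds to that condition. Delgrande,
Peppas and Woltran~\cite{DPW} extend this approach to general logics with finitely
many worlds. Yaggie and Tur\'an~\cite{YT} show, within their formal notion of
postulate, that the operators of~\cite{DP} have no finite axiomatization.
Corollary~\ref{cor:horn} treats the complementary question. It keeps the original
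postulates and finds finitely many axioms for the corresponding relations.

In choice theory, it is classical that pairs and triples are enough to obtain
transitivity when they are all available as menus, see Sen~\cite{Sen}. Here a triple
is available only through its closure, and the relation may remain cyclic.
Tournaments in which any $k$ vertices have a common dominator were studied by
Erd\H{o}s~\cite{Erdos}. The obstructions of Theorem~\ref{thm:sharp} are related to
these, but must also satisfy (O2), which constrains all intersections of a family
of sets.

\section{Conclusion}

We have obtained three kinds of results. First, in a satisfaction system of rank
$k$, AGM revision is characterized by a condition on the theories of finite sets of
at most $k$ models, together with the existence of barriers when the system is
infinite. Second, $k=3$ for classical logics, their Horn fragments, propositional
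fragments with literals over a finite signature, and $\mathcal{ALC}$ with finitely
many individuals. Third, the dependence on the rank cannot be improved in general,
and no constant works for all finite systems.

Two questions remain open. The rank is an upper bound on the number of models that
have to be examined, and we have not determined the least such number for each
individual system. Also, for systems with $N$ models, our upper and lower bounds
differ by a factor of order $\log\log N$.

\begin{thebibliography}{99}

\bibitem{AABH} M.~Aiguier, J.~Atif, I.~Bloch, C.~Hudelot, Belief revision, minimal
change and relaxation: A general framework based on satisfaction systems, and
applications to description logics, Artificial Intelligence 256 (2018) 160--180.
Numbering follows the preprint arXiv:1502.02298.

\bibitem{AGM} C.~E.~Alchourr\'on, P.~G\"ardenfors, D.~Makinson, On the logic of
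theory change: Partial meet contraction and revision functions, Journal of Symbolic
Logic 50 (1985) 510--530.

\bibitem{BRV} P.~Blackburn, M.~de~Rijke, Y.~Venema, Modal Logic, Cambridge
University Press, 2001.

\bibitem{DP} J.~P.~Delgrande, P.~Peppas, Belief revision in Horn theories,
Artificial Intelligence 218 (2015) 1--22.

\bibitem{DPW} J.~P.~Delgrande, P.~Peppas, S.~Woltran, General belief revision,
Journal of the ACM 65~(5) (2018).

\bibitem{Erdos} P.~Erd\H{o}s, On a problem in graph theory, The Mathematical Gazette
47 (1963) 220--223.

\bibitem{FRS} F.~M.~Falakh, S.~Rudolph, K.~Sauerwald, AGM belief revision,
semantically, ACM Transactions on Computational Logic (2025). arXiv:2112.13557.

\bibitem{Grove} A.~Grove, Two modellings for theory change, Journal of
Philosophical Logic 17 (1988) 157--170.

\bibitem{KM} H.~Katsuno, A.~O.~Mendelzon, Propositional knowledge base revision and
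minimal change, Artificial Intelligence 52 (1991) 263--294.

\bibitem{Lewis} D.~Lewis, Counterfactuals, Harvard University Press, 1973.

\bibitem{McK} J.~C.~C.~McKinsey, The decision problem for some classes of sentences
without quantifiers, Journal of Symbolic Logic 8 (1943) 61--76.

\bibitem{Sen} A.~K.~Sen, Choice functions and revealed preference, Review of
Economic Studies 38 (1971) 307--317.

\bibitem{YT} J.~Yaggie, G.~Tur\'an, Characterizability in Horn belief revision, in:
Logics in Artificial Intelligence (JELIA 2016), Springer, 2016.

\end{thebibliography}

\end{document}
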